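\documentclass[10pt]{article}
\usepackage{a4}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\ep}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\hL}{\hat\Lambda}
\newcommand{\riP}{\stackrel{P}{\longrightarrow}}
\newcommand{\rid}{\stackrel{d}{\longrightarrow}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\begin{document}
\title{CO-JUMPS AND ACCIDENTAL COINCIDENCES IN BIDIMENSIONAL SEMIMARTINGALES:
EFFICIENT COUNTING AND MINIMAX RATES FOR THE CO-JUMP ACTIVITY}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two It\^o semimartingales are observed at $n$ equally spaced times in a fixed
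interval. Their jumps have activities $\alpha_1,\alpha_2$ and their co-jumps have
activity $r$. We determine how accurately the small co-jumps can be measured, given
that unrelated jumps falling in one sampling interval look like a co-jump. We construct
a corrected co-jump count, which obeys a feasible central limit theorem and is
efficient even when almost all the observed coincidences are accidental. We then show
that the minimax rate for $r$ is $(n/\log n)^{-r/4}$ if $\alpha_1+\alpha_2\le 2+r$, and
$n^{-r/(2(\alpha_1+\alpha_2-r))}$ otherwise. When the co-jumps lie on an unknown line,
the second rate improves to $n^{-3r/(4(\alpha_1+\alpha_2-r+1))}$. The rates are attained
under stochastic volatility and stochastic jump intensities, without knowledge of the
three indices.
\end{abstract}

\section{Introduction}

Let $X=(X^{(1)},X^{(2)})$ be a pair of log-prices with dynamics
$$
dX_t=a_t\,dt+\sigma_t\,dW_t+\mbox{jumps},\qquad t\in[0,1],
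$$
recorded with step $h=1/n$. The two coordinates are linked through the covariation of
their Brownian parts and through their {\it co-jumps}. This paper is about the second
link. On a fixed time interval only the small co-jumps are numerous enough to reveal
their law. The basic quantity is the joint tail $U(x,y)$, the compensator of the number
of jumps larger than $x$ in the first coordinate and larger than $y$ in the second. For
positive L\'evy jumps, $U$ is the L\'evy copula evaluated at the marginal tails
(\cite{CT}). Suppose that the marginal tails grow like $\ep^{-\alpha_1}$ and
$\ep^{-\alpha_2}$, and that $U(\ep,\ep)$ grows like $\ep^{-r}$. We call $r$ the
{\it co-jump index}. It does for small jumps what the coefficient of Ledford and Tawn
\cite{LT} does for joint extremes. Throughout,
$$A=\alpha_1+\alpha_2 .$$

The threshold estimator of $U(\ep,\ep)$ counts the intervals in which both increments
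exceed $\ep$. It is distorted by the Brownian increments. It also counts about
$h\ep^{-A}$ intervals in which two unrelated jumps happen to fall together. Borrowing a
term from particle counting, we call these {\it accidental coincidences}. If $A>2+r$,
they outnumber the true co-jumps at thresholds far above the Brownian scale. We find how
much information they destroy.

\begin{enumerate}
\item For $\ep\gg\sqrt{h\log n}$, a corrected count is asymptotically Gaussian and
centered, with variance of order $\ep^{-r}+h\ep^{-A}$ (theorem \ref{clt}). In stable-like
models with a co-jump density this variance is optimal, constant included, and consistent
counting is possible exactly when $\ep^{A-2r}\gg h$ (theorem \ref{eff}). The threshold
count requires the stronger condition $\ep^{A-r}\gg h$.
\item The minimax rate for $r$ is given by the following table (theorems \ref{upper} and
\ref{lower}).
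\end{enumerate}
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c}
 & $A\le 2+r$ & $A>2+r$\\ \hline
unrestricted co-jumps & $(n/\log n)^{-r/4}$ & $n^{-r/(2(A-r))}$\\
co-jumps on an unknown line & $(n/\log n)^{-r/4}$ & $n^{-3r/(4(A-r+1))}$
\end{tabular}
\end{center}
For instance, if $\alpha_1=\alpha_2=3/2$, every $r<1$ belongs to the last column.

Gobbi and Mancini \cite{GM} set out to identify the two links separately. They estimate
single co-jumps by thresholding, and they study the small co-increments of stable
processes joined by a L\'evy copula. The variance in their theorem 4.4 is the sum of a
co-jump term and of a product of marginal terms, and this splitting is our starting
point. Later work on rates concerns the Brownian covariation, with the jump activities
taken as given (\cite{MG}, \cite{Man}, \cite{Pap}). As for the dependence of the jumps,
\cite{JT} tests for the presence of co-jumps and \cite{Bog} tests for independence.
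B\"ucher and Vetter \cite{BV} estimate the L\'evy copula at fixed jump sizes over a
growing horizon, under conditions which make accidental coincidences negligible. In
dimension one, the activity index $\alpha$ of a semimartingale is estimated at rate
$n^{-\alpha/10}$ in \cite{AJ09} and at rate $n^{-\alpha/4+\eta}$, for any $\eta>0$, by
Bull \cite{Bull}; see \cite{AJ12} and \cite{Mies} for L\'evy processes. The first column
of the table is the analogue of those results. The second column has no univariate
counterpart, and we know of no earlier rate or efficiency bound for the co-jump index.

The idea of cancelling biases by combining counts over several time scales is taken from
\cite{Bull}. We add two devices. The auxiliary time scales are much longer than $h$, so
that the correction adds no asymptotic variance. Moreover, as in Gaussian deconvolution,
the counting kernel is narrowed at each time scale by the estimated Brownian covariance,
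which lets the threshold go down to order $\sqrt{h\log n}$. The results are asymptotic,
and the numerical constants are chosen for the convenience of the proofs.

Section 2 contains the model and the estimator, and section 3 four lemmas. In section 4
we prove an observable error bound, the central limit theorem, its optimality and the
minimax rates. The classical tools are stated in the appendix.

\section{The framework}

On $(\Omega,\cF,(\cF_t)_{t\in[0,1]},P)$ let $W$ be a standard bidimensional Brownian
motion and $\mu$ a Poisson random measure on $[0,1]\times\R$ with intensity $dt\,dv$,
both relative to $(\cF_t)$. With $\tilde\mu$ the compensated measure, let
\begin{equation}\label{model}
X_t=X_0+\int_0^t a_s\,ds+\int_0^t\sigma_s\,dW_s
+\int_0^t\!\!\int_\R\delta_s(v)\,\tilde\mu(ds,dv)+J_t .
\end{equation}
Put $c_t=\sigma_t\sigma_t^\top$. Let $F_t$ be the image of the Lebesgue measure under
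$\delta_t$, restricted to $\R^2\setminus\{0\}$, and let $F_t^1,F_t^2$ be its margins. We
fix $K\ge1$ and $\kappa\in\,]0,1/2[$.

\begin{quote}
{\bf A1}. $a,\sigma,\delta$ are predictable, $|a_t|\le K$, $|\delta_t|\le K$ and
$c_t\le K\,\Id$. The process $J$ is adapted and piecewise constant, and its expected
number of jumps is at most $K$.

{\bf A2}. $E|\sigma_t-\sigma_s|^2+E\int|\delta_t(v)-\delta_s(v)|^2dv\le K|t-s|$.

{\bf A3}. $\kappa\le r\le\alpha_q\le2-\kappa$ for $q=1,2$, and for all $t$ and
$0<x\le1$
$$F_t(|z_q|>x)\le Kx^{-\alpha_q},\qquad F_t(|z_1|\wedge|z_2|>x)\le Kx^{-r}.$$
\end{quote}

These assumptions are always in force. {\bf A2} is the mean square regularity of an It\^o
semimartingale. It allows leverage, volatility jumps and common random factors in the
jump intensities. The jumps of a single coordinate need not be stable-like, since
{\bf A3} only consists of upper bounds. It implies
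\begin{equation}\label{mom}
F_t(|z|>x)+\int\Big(\frac{|z|^2}{x^2}\wedge\frac{|z|}{x}\Big)F_t(dz)\le Cx^{\kappa-2},
\qquad 0<x\le1 .
\end{equation}

\noindent{\bf Notation.} $C$ is a constant depending only on $K$ and $\kappa$, and on the
fixed function or model under discussion, if any. We always take $n$ large enough. $E_s$
is the expectation given $\cF_s$. We write $\Delta_IX$ for the increment over an interval
$I$, and $\Delta_iX$ when $I=\,](i-1)h,ih]$.

\medskip
The next two assumptions serve only for the estimation of $r$. Let
$U(x,y)=\int_0^1F_t(|z_1|>x,|z_2|>y)\,dt$.

\begin{quote}
{\bf A4}. There is a possibly random function $H$, homogeneous of degree $-r$, such that
for $x\le1$ and $1/3\le y/x\le3$
$$|U(x,y)-H(x,y)|\le Kx^{-r/2},\qquad H(x,y)\ge x^{-r}/K .$$

{\bf A5}. For an unknown constant $\beta$ with $1/K\le|\beta|\le K$, each $F_t$ is carried
by the two axes and by the line $z_2=\beta z_1$. On the second axis it has a density
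bounded by $K|z_2|^{-1-\alpha_2}$.
\end{quote}

The remainder in {\bf A4} has the size of the Poisson fluctuation of the number of
co-jumps. The jump model of \cite{GM} has stable margins and the L\'evy copula
$\gamma C_\perp+(1-\gamma)C_\parallel$. For $\gamma<1$ it satisfies {\bf A3} and {\bf A4}
with $r=\alpha_1\wedge\alpha_2$.

\medskip\noindent{\bf Time scales.} Let $m=\lceil40/\kappa\rceil$ and let $M$ be an integer
with $2\le M\le\log n$. Put
$$t_0=h,\qquad t_j=jMh\quad(1\le j\le m),\qquad w_j=\prod_{l\ne j}\frac{t_l}{t_l-t_j}.$$
Then $\sum_jw_j\Pi(t_j)=\Pi(0)$ for each polynomial $\Pi$ of degree at most $m$, and
\begin{equation}\label{w}
|w_0-1|+|w_1|+\dots+|w_m|\le C/M .
\end{equation}
Let $B=m!\,Mh$ and $T=B\lfloor1/B\rfloor$. We cut $]0,T]$ into {\it blocks} $]s,s+B]$.
Let $\cI_j$ be the partition of $]0,T]$ into intervals of length $t_j$. Each $I\in\cI_j$
lies in one block, whose left endpoint is denoted by $s=s(I)$.

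\medskip\noindent{\bf Spot covariance.} Let $\ell=\lceil n^{\kappa/10}\rceil$ and
$\varrho=n^{\kappa/80}\sqrt h$. Let $\chi(x)=\bar x\bar x^\top$, where $\bar x$ is the
projection of $x$ on the disc of radius $\varrho$. For a grid point $s\ge\ell h$ put
$\tilde c_s=(\ell h)^{-1}\sum\chi(\Delta_iX)$, the sum being over the $\ell$ intervals
which precede $s$. Let $\hat c_s$ be the Euclidean projection of $\tilde c_s$ on
$\{0\le c\le K\,\Id\}$. For $s<\ell h$ put $\hat c_s=0$.

\medskip\noindent{\bf The corrected count.} A {\it window} $(f,S,\ep,\tau)$ consists of a
nonempty closed set $S\subset\{|z|\ge\ep\}$, a Borel function $f$ with $|f|\le1_S$, and
two numbers such that
\begin{equation}\label{band}
2KB\le\tau^2,\qquad 100\,\tau\sqrt{\log n}\le\ep\le1 .
\end{equation}
Windows are nonrandom and may depend on $n$. Let $f_\Sigma$ be the convolution of $f$
with the ${\cal N}(0,\Sigma)$ density, and let $g=f_{\tau^2\Id}$. Our target is the
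integral of this slightly smoothed version of $f$,
$$\Lambda=\int_0^1L_t\,dt,\qquad L_t=\int_{|z|>\ep/2}g\,dF_t ,$$
and our estimator is
\begin{equation}\label{est}
\hL=\sum_{j=0}^mw_j\sum_{I\in\cI_j}f_{\Sigma_I}(\Delta_IX),\qquad
\Sigma_I=\tau^2\Id-t_j\hat c_{s(I)} .
\end{equation}
Its error will be controlled by the statistic
$$Q=\sum_{j=0}^m\sum_{I\in\cI_j}e_{32}(\Delta_IX),\qquad\mbox{where}\quad
e_p(x)=\exp\Big(-\frac{d(x,S)^2}{p\tau^2}\Big).$$
By (\ref{band}) we have $\frac12\tau^2\Id\le\Sigma_I\le\tau^2\Id$ and
\begin{equation}\label{far}
e_p(x)\le n^{-10}\qquad\mbox{if }d(x,S)\ge\ep/2\mbox{ and }p\le64 .
\end{equation}

\section{Preliminary results}

\begin{Lemma}\label{smooth}
Let $\frac12\tau^2\Id\le\Sigma\le\tau^2\Id$ and $\omega=1\wedge(|y|/\tau)$. Then, for
$l\ge0$,
$$e_p(x+y)\le e^{|y|^2/(p\tau^2)}e_{2p}(x),\qquad
\tau^l|\nabla^lf_\Sigma(x)|\le C_l\,e_4(x),$$
$$|f_\Sigma(x+y)-f_\Sigma(x)|\le C\big(e_8(x)\,\omega+\omega^2\big).$$
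\end{Lemma}

\begin{proof}
The first bound follows from $d(x,S)^2\le2d(x+y,S)^2+2|y|^2$. The $l$-th derivatives of
the Gaussian density at $z$ are bounded by $C_l\tau^{-l-2}e^{-|z|^2/(3\tau^2)}$.
Integrating over $|z|\ge d(x,S)$ gives the second bound. The third follows from the first
two and the mean value theorem if $|y|\le\tau$, and from $|f_\Sigma|\le1$ otherwise.
\end{proof}

The process {\it frozen at time $s$} is
$$Y_t=\sigma_s(W_t-W_s)+\int_s^t\!\!\int\delta_s(v)\,\tilde\mu(du,dv),\qquad t\ge s .$$
Given $\cF_s$ it is a L\'evy martingale with characteristics $c_s$ and $F_s$. By {\bf A1},
{\bf A2} and the It\^o isometry,
\begin{equation}\label{freeze}
E|\Delta_I(X-J)-\Delta_IY|^2\le C|I|\,u\qquad\mbox{for }I\subset\,]s,s+u].
\end{equation}

\begin{Lemma}\label{spot}
Summing over all the grid points, $\sum_sE|\hat c_s-c_s|^m\le Cn^{\kappa/8}$.
\end{Lemma}

\begin{proof}
We have $|\hat c_s-c_s|\le C\wedge|\tilde c_s-c_s|$. The points $s<\ell h$, and those for
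which $J$ jumps in $]s-\ell h,s]$, contribute at most $C\ell$. For the others, freeze at
$s_0=s-\ell h$, and let $\tilde c'$ be computed from $Y$ as $\tilde c_s$ is from $X$. Since
$\chi$ is $2\varrho$-Lipschitz, (\ref{freeze}) and {\bf A2} bound the mean squares of
$\tilde c_s-\tilde c'$ and of $c_s-c_{s_0}$ by $C\varrho^2\ell\le Cn^{\kappa/8}h$. As
$m\kappa/40\ge1$, it suffices to show that for each $p\geq 1$
\begin{equation}\label{Lp}
\|\tilde c'-c_{s_0}\|_{L^p}\le C_p\,n^{-\kappa/40}.
\end{equation}
Given $\cF_{s_0}$, $\tilde c'$ is the average of $\ell$ i.i.d.\ matrices bounded by
$n^{\kappa/40}$. By Hoeffding's inequality its fluctuation satisfies (\ref{Lp}). For the
bias, write an increment of $Y$ as $G+Z$, with $G$ the Gaussian part, and let
$\zeta=|Z|\wedge\varrho$. Separating the jumps larger than $\varrho$ and using
(\ref{mom}), we get $E_{s_0}\zeta^2\le Ch\varrho^\kappa$. Moreover
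$|\chi(G+Z)-\chi(G)|\le C(|G|\zeta+\zeta^2)$ and
$|E_{s_0}\chi(G)-hc_{s_0}|\le Ch^2/\varrho^2$. The bias is thus at most
$C(\varrho^{\kappa/2}+h/\varrho^2)\le Cn^{-\kappa/40}$.
\end{proof}

The next lemma separates true and accidental coincidences. Put $\eta=\kappa/180$.

\begin{Lemma}\label{coinc}
Let $Y$ be a L\'evy martingale started at $0$, whose characteristics $c,F$ satisfy the
bounds in {\bf A1} and {\bf A3}. Let $h\le t\le B$, and take a window with
$S\subset\{|z_1|\ge x,|z_2|\ge y\}$, where $x,y\in[\ep,1]$.
\begin{enumerate}
\item[(a)] $Ee_{64}(Y_t)\le tF(|z_1|>\eta x,|z_2|>\eta y)+Ct^2x^{-\alpha_1}y^{-\alpha_2}$.
\item[(b)] If $F$ satisfies {\bf A5}, $x=y=\ep$ and $S\subset\{|z_2-\beta'z_1|\le\tau\}$
with $|\beta'|\le K$, then $Ee_{64}(Y_t)\le C(t\ep^{-r}+t^2\tau\ep^{-A-1})$.
\item[(c)] Let $f(z)=\varphi(z_1/x,z_2/y)$ with $\varphi$ a fixed Lipschitz function. If
\begin{equation}\label{bn}
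F(|z_1|>\eta'x,|z_2|>\eta'y)+hx^{-\alpha_1}y^{-\alpha_2}\le C_{\eta'}\,b_n
\qquad\mbox{for each }\eta'>0,
\end{equation}
then, uniformly in $c$ and $F$,
$$Ef^2(Y_h)=h\int f^2\,d(F+hF^1\otimes F^2)+o(hb_n).$$
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $N_1$ count the jumps up to time $t$ with $|z_1|>\eta x$, and $N_2$ those with
$|z_2|>\eta y$. Let $Z_q$ be $Y_t^{(q)}$ minus the $q$-th coordinates of the jumps counted
by $N_q$. Note that $tx^{\kappa-2}\le B^{\kappa/2}\le Cn^{-\kappa/3}$. By (\ref{mom}),
$Z_1$ is the sum of three terms: a Gaussian variable of variance at most $\tau^2/2$; a
compensator bounded by $Ctx^{\kappa-1}\le x/6$; and a compensated sum of jumps bounded by
$\eta x$, of variance at most $Ctx^\kappa$. By proposition \ref{poisson}(b), the last term
exceeds $x/6$ in modulus with probability at most
$C(n^{-\kappa/3})^{1/(6\eta)}=Cn^{-10}$. The same holds for $Z_2$. Hence
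\begin{equation}\label{rest}
P(|Z_1|>x/2)+P(|Z_2|>y/2)\le Cn^{-10},\qquad EZ_q^2\le Ct .
\end{equation}

(a) By (\ref{far}) and (\ref{rest}), the event $N_1N_2=0$ contributes at most $Cn^{-10}$.
Its complement has probability at most
$EN_1N_2=tF(|z_1|>\eta x,|z_2|>\eta y)+EN_1\,EN_2$.

(b) The probability that $N_2$ counts a jump on the line is at most $Ct\ep^{-r}$. If this
does not happen and $N_1N_2>0$, there are a jump with $|z_1|>\eta\ep$ and a different jump
$(0,u)$ with $|u|>\eta\ep$. By the Mecke formula this case contributes at most
$$Ct^2\ep^{-1-\alpha_2}\int_{|z_1|>\eta\ep}F(dz)\int_\R Ee_{64}\big(Y_t+z+(0,u)\big)\,du .$$
The inner integral is at most $C\tau$.

(c) Let $\Xi$ be the sum of $f^2(\Delta Y^{(1)}_u,\Delta Y^{(2)}_{u'})$ over all the pairs
of jump times $u,u'\le h$, equal or not. Then $E\Xi=h\int f^2d(F+hF^1\otimes F^2)$ and
$\Xi\le N_1N_2$. If $N_1N_2=0$, both $\Xi$ and $f^2(Y_h)$ vanish outside the events in
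(\ref{rest}). If $N_1=N_2=1$, they differ by at most $C\zeta$, where
$\zeta=1\wedge(|Z_1|/x+|Z_2|/y)$. In the other cases they differ by at most $N_1N_2$. So
it suffices to prove that
$$E\big[N_1N_2\big(1_{\{N_1+N_2>2\}}+\zeta\big)\big]=o(hb_n).$$
The Mecke formula writes this as an integral, of total mass $EN_1N_2\le Chb_n$, over jumps
added to $Y$. One adds either a single jump counted by both $N_1$ and $N_2$, or a pair
$z,z'$ with $|z_1|>\eta x$ and $|z_2'|>\eta y$. Fix $\eta'<\eta$. By (\ref{bn}), the pairs
with $|z_2|>\eta'y$ or $|z_1'|>\eta'x$ have mass at most
$C_{\eta'}hb_n\cdot Ch\ep^{\kappa-2}=o(hb_n)$. For the remaining pairs, and for single
jumps, the integrand is at most $P(N_1+N_2>0)+E\zeta+2\eta'=o(1)+2\eta'$. Now let
$\eta'\to0$.
\end{proof}

The last lemma will give all the lower bounds. Part (b) shows that a perturbation of the
co-jumps can be hidden among the pairs of unrelated jumps.

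\begin{Lemma}\label{info}
Let $p$ be the density of $Y_h$, with $Y$ as in lemma \ref{coinc} and $c=\Id$. Put
$p_z=p(\cdot-z)$ and $\|\psi\|^2=\int\psi^2/p$. Let $\nu=\nu_1\otimes\nu_2$, where $\nu_q$
is the restriction of $F$ to the $q$-th axis.
\begin{enumerate}
\item[(a)] $\|z\cdot\nabla p\|\le|z|/\sqrt h$ and
$\|p_z-p+z\cdot\nabla p\|\le h^{-1}|z|^2e^{|z|^2/(2h)}$. If $|z|\le\sqrt h$, then
$p\le e^{1/2}(p_z+p_{-z})/2$.
\item[(b)] If $\psi_1,\psi_2$ are bounded and vanish outside
$\{|z_1|\wedge|z_2|\ge\sqrt h\}$, then
$$n\Big\|h\int(p_z-p)\,(\psi_1\,dF+h\psi_2\,d\nu)\Big\|^2
\le\int\psi_1^2\,dF+(1+Ch^{\kappa/2})\,h\int\psi_2^2\,d\nu .$$
If $\psi_1=0$, this also holds with $p_z$ in place of $p_z-p$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) For the ${\cal N}(0,h\Id)$ density the two squared norms equal $u$ and $e^u-1-u$, with
$u=|z|^2/h$, and the last inequality follows from $\cosh\ge1$. Convolution with the law of
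the jump part preserves that inequality. By the Cauchy--Schwarz inequality it does not
increase the norms.

(b) Let $\Xi_1$ be the sum of $\psi_1$ over the jumps up to time $h$. Let $\Xi_2$ be the
sum of $\psi_2(z_1,z_2)$ over the pairs of jumps $(z_1,0)$, $(0,z_2)$. These two variables
are independent. By the Mecke formula,
$$h\int p_z\,(\psi_1\,dF+h\psi_2\,d\nu)=p\cdot E[\Xi_1+\Xi_2\,|\,Y_h=\cdot\,].$$
Subtracting $p$ from $p_z$ centers $\Xi_1+\Xi_2$. By Jensen's inequality the squared norm
is at most ${\rm Var}\,\Xi_1+E\Xi_2^2$ in both cases of the statement, and
${\rm Var}\,\Xi_1=h\int\psi_1^2dF$. Let $N_q$ count the jumps on the $q$-th axis of size
at least $\sqrt h$, so that $EN_q\le Ch^{\kappa/2}$. Then
$\Xi_2^2\le N_1N_2\sum\psi_2^2$, and the Mecke formula gives
$E\Xi_2^2\le(1+EN_1)(1+EN_2)\,h^2\int\psi_2^2d\nu$.
\end{proof}

We shall apply this to families of L\'evy measures indexed by $\theta$. A dot denotes the
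derivative in $\theta$. Differentiation of the characteristic function and Fourier
inversion give
\begin{equation}\label{score}
\dot p=h\int(p_z-p+z\cdot\nabla p)\,\dot F(dz),
\end{equation}
and the Fisher information of the sample is $n\|\dot p\|^2$.

\section{Main results}

We begin with an error bound which holds for windows of any shape and can be read from the
data.

\begin{Theorem}[observable error bound]\label{bound}
Assume {\bf A1}--{\bf A3} and take $M=2$. For every window, every $b\ge n^{\kappa/4}$ and
every $\lambda\ge1$,
$$P\big(|\hL-\Lambda|>\lambda\sqrt b,\ Q\le b\big)\le C\lambda^{-1/2}.$$
\end{Theorem}

\begin{proof}
In steps 1--3, $M$ is arbitrary. On each block let $Y$ be frozen at the left endpoint $s$,
and put $\xi_I=f_{\Sigma_I}(\Delta_IY)$. We have $\hL-\Lambda=\cM+R_1+R_2+R_3$, where
\begin{align*}
\cM&=\sum_jw_j\sum_{I\in\cI_j}(\xi_I-E_s\xi_I), &
R_1&=\hL-\sum_jw_j\sum_{I\in\cI_j}\xi_I,\\
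R_2&=\sum_jw_j\sum_{I\in\cI_j}E_s\xi_I-B\sum_sL_s, &
R_3&=B\sum_sL_s-\Lambda .
\end{align*}

{\it Step 1: freezing.} Let $\omega_I=1\wedge(|\Delta_IX-\Delta_IY|/\tau)$. By lemma
\ref{smooth}, applied at either of the two increments,
\begin{equation}\label{R1}
|R_1|\le C\sum_j|w_j|\sum_{I\in\cI_j}
\Big(\big[e_8(\Delta_IX)\wedge e_8(\Delta_IY)\big]\omega_I+\omega_I^2\Big).
\end{equation}
By (\ref{freeze}), the sum of $\omega_I^2$ over the intervals without jumps of $J$ has mean
at most $CB/\tau^2$. The expected number of the other intervals is at most $C$. Thus
$D=\sum_{j}\sum_{I}\omega_I^2$ satisfies $ED\le C$.

{\it Step 2: extrapolation.} Fix a block and let
$u(t)=E_sf_{\tau^2\Id-t\hat c_s}(Y_{s+t})$ for $0\le t\le B$. The heat equation and
It\^o's formula give $u^{(l)}(t)=E_s\cA^lf_{\tau^2\Id-t\hat c_s}(Y_{s+t})$, where
$$\cA\psi(x)=\tfrac12{\rm tr}\big((c_s-\hat c_s)\nabla^2\psi(x)\big)
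+\int\big(\psi(x+z)-\psi(x)-z\cdot\nabla\psi(x)\big)F_s(dz).$$
Write $[\psi]_l=\max_{i\le l}\tau^i\sup|\nabla^i\psi|$. By (\ref{mom}),
$[\cA\psi]_l\le C\tau^{-2}(|c_s-\hat c_s|+\tau^\kappa)[\psi]_{l+2}$. Since $B\le\tau^2$,
lemma \ref{smooth} yields
$$B^{m+2}\sup|u^{(m+2)}|\le C\big(|c_s-\hat c_s|+B^{\kappa/2}\big)^{m+2}
\le C\big(|c_s-\hat c_s|^m+n^{-10}\big).$$
On $|z|\le\ep/2$ the functions $g$, $\tau\nabla g$ and $\tau^2\nabla^2g$ are $O(n^{-10})$,
by (\ref{far}). Hence $u(0)=O(n^{-10})$ and $u'(0)=\cA g(0)=L_s+O(n^{-9})$. The block
contributes $B\sum_jw_ju(t_j)/t_j-BL_s$ to $R_2$. By Taylor's formula, $(u(t)-u(0))/t$ is
a polynomial of degree at most $m$ with constant term $u'(0)$, up to an error bounded by
$B^{m+1}\sup|u^{(m+2)}|$. The weights extract the constant term. With lemma \ref{spot} we
obtain
\begin{equation}\label{R2}
|R_2|\le C+C\sum_s|c_s-\hat c_s|^m,\qquad E|R_2|\le Cn^{\kappa/8}.
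\end{equation}

{\it Step 3: the Riemann sum.} For $t\in\,]s,s+B]$ let
$\Gamma_t=\tau^{-2}\int|\delta_t-\delta_s|^2dv$, and let
$\bar L_s=\int_{|z|>\ep/2}e_8\,dF_s$. The set $\{v:|\delta_t|\vee|\delta_s|>\ep/2\}$ has
measure at most $Cn$. On it we apply lemma \ref{smooth} to $g(\delta_t)-g(\delta_s)$.
Using (\ref{far}) and the Cauchy--Schwarz inequality, we get
$|L_t-L_s|\le C((\Gamma_t\bar L_s)^{1/2}+\Gamma_t+n^{-9})$. The interval $]T,1]$
contributes at most $CB\ep^{-2}\le C$ to $\Lambda$. With $\Gamma=\int_0^T\Gamma_tdt$ and
$\bar L=B\sum_s\bar L_s$ we thus have
\begin{equation}\label{R3}
|R_3|\le C\big((\Gamma\bar L)^{1/2}+\Gamma+1\big),\qquad E\Gamma\le KB/\tau^2 .
\end{equation}

{\it Step 4: comparison with $Q$.} Now $M=2$, so a block contains a bounded number of
intervals. Let $Q'=\sum_{j,I}e_{16}(\Delta_IY)$ and $\bar Q=\sum_{j,I}E_se_{16}(\Delta_IY)$.
Lemma \ref{smooth} gives $Q'\le CQ+D$. It also shows that $\cM$, as a martingale indexed
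by the blocks, has predictable variation at most $C\bar Q$.

Moreover $\bar L\le C\bar Q$. Indeed, let $Z$ be $\Delta_iY$ without its jumps larger than
$\ep/2$. Then $E_s|Z|^2\le C\tau^2$, so $|Z|\le C\tau$ with conditional probability at
least $1/2$, and in that case $e_{16}(z+Z)\ge e_8(z)/C$ for all $z$. Restricting to the
event of exactly one jump larger than $\ep/2$, we get
$E_se_{16}(\Delta_iY)\ge h\bar L_s/C$.

Finally, $Q'$ has bounded increments over the blocks and $\bar Q$ is its compensator.
Stopping when $Q'$ exceeds $x$, and just before $\bar Q$ exceeds $y$, gives respectively
$$P(\bar Q>y,\ Q'\le x)\le\frac{x+C}{y},\qquad P(|\cM|>x,\ \bar Q\le y)\le\frac{Cy}{x^2}.$$
Therefore on $\{Q\le b\}$, outside an event of probability $C\lambda^{-1/2}$, we have
successively
$$D+\Gamma\le\sqrt\lambda,\quad |R_2|\le\lambda\sqrt b,\quad Q'\le C\sqrt\lambda\,b,\quad
\bar Q\le\lambda b,\quad |\cM|\le\lambda\sqrt b .$$
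By (\ref{R1}), $|R_1|\le C(\sqrt{QD}+D)$. Together with (\ref{R3}) this gives
$|\hL-\Lambda|\le C\lambda\sqrt b$. It remains to rescale $\lambda$.
\end{proof}

For the limit law we let $M$ grow. Fix a Lipschitz function $\varphi:\R^2\to[-1,1]$ which
vanishes outside $\{|z_1|\wedge|z_2|\ge1\}$. Take thresholds $x,y\le1$ depending on $n$,
such that $\ep=x\wedge y$ satisfies $\ep/\sqrt{h\log n}\to\infty$. Let
\begin{equation}\label{cltwin}
f(z)=\varphi(z_1/x,z_2/y),\qquad S=\{|z_1|\ge x,|z_2|\ge y\},\qquad
M\to\infty,\qquad B/\tau^2\to0 .
\end{equation}
The last two conditions are compatible with (\ref{band}) if $M$ grows slowly enough.

\begin{Theorem}[standard error and asymptotic normality]\label{clt}
Assume {\bf A1}--{\bf A3} and (\ref{cltwin}). Let $b_n/n^{\kappa/4}\to\infty$, and let all
the $F_t$ satisfy (\ref{bn}) with the same constants. Put
$G_t=\int f^2d(F_t+hF_t^1\otimes F_t^2)$, and suppose that
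$b_n^{-1}\int_0^tG_u\,du\riP V_t$ for each $t$, with $V_1>0$ a.s. Then
$$\frac1{b_n}\sum_{i=1}^nf^2(\Delta_iX)\riP V_1,\qquad
\frac{\hL-\Lambda}{\sqrt{\sum_{i=1}^nf^2(\Delta_iX)}}\rid{\cal N}(0,1).$$
\end{Theorem}

For $x=y=\ep$, condition (\ref{bn}) holds with $b_n=\ep^{-r}+h\ep^{-A}$ by {\bf A3}. For
L\'evy jumps, $G_t$ is a constant $G$, and the last hypothesis says that $G/b_n$ has a
positive limit. The first conclusion shows that an uncorrected threshold count measures
$F_t+hF_t^1\otimes F_t^2$ rather than $F_t$.

\begin{proof}
By (\ref{mom}), $G_t\le Cn^{1-\kappa/2}$. As $V_1>0$, it follows that
$hb_n=O(n^{-\kappa/2})$. Lemma \ref{coinc}(a) gives
\begin{equation}\label{ej}
E_se_8(\Delta_IY)\le Ct_j(t_j/h)\,b_n\qquad\mbox{for }I\in\cI_j .
\end{equation}
By (\ref{w}), $w_j^2t_j/h$ is bounded for $j=0$ and is $O(1/M)$ for $j\ge1$. So (\ref{R1})
and the Cauchy--Schwarz inequality give $E|R_1|\le C(b_nB/\tau^2)^{1/2}+C$. The same bound
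holds for $E|R_3|$, since $\bar L\le Cb_n$ by (\ref{far}) and (\ref{bn}). With (\ref{R2}),
the three remainders are $o_P(\sqrt{b_n})$. For fixed $j$ the variables
$\xi_I-E_s\xi_I$ are martingale differences, so each term $j\ge1$ of $\cM$ has variance
$O(b_n/M)$. Therefore
\begin{equation}\label{lin}
\frac{\hL-\Lambda}{\sqrt{b_n}}=\sum_{ih\le T}\zeta_i+o_P(1),\qquad
\zeta_i=\frac{\xi_i-E_s\xi_i}{\sqrt{b_n}},
\end{equation}
where $\xi_i$ corresponds to the $i$-th interval of $\cI_0$. We check the conditions of
theorem \ref{stable}. The $\zeta_i$ are martingale differences bounded by $2/\sqrt{b_n}$.

{\it Variance.} The Lipschitz property gives
$|\xi_i^2-f^2(\Delta_iY)|\le C(\tau/\ep)\,e_4(\Delta_iY)$, and $\tau/\ep\to0$. Also
$(E_s\xi_i)^2\le C(hb_n)^2$. By (\ref{ej}) and lemma \ref{coinc}(c), uniformly in $i$,
\begin{equation}\label{var}
E_{(i-1)h}\zeta_i^2=hG_s/b_n+o(h).
\end{equation}
Now $G_t$ is the squared $L^2(dv)$ norm of $f(\delta_t(v))$, plus $h$ times the squared
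$L^2(dv\,dv')$ norm of $f(\delta^{(1)}_t(v),\delta^{(2)}_t(v'))$. Change one argument at a
time, and use the Lipschitz property and $hF_t(|z|\ge\ep)\le C$. This gives
$E|\sqrt{G_t}-\sqrt{G_s}|^2\le CB/\ep^2\le C$ within a block. Since $G_t\le Cb_n$, we have
$E|G_t-G_s|=o(b_n)$. So the sum of (\ref{var}) over $ih\le t$ converges to $V_t$, and $V$
has a Lipschitz version.

{\it Orthogonality to $W$.} Splitting at $|\Delta_iW|=\sqrt h\log n$, we get
$$\sum_i|E_{(i-1)h}\zeta_i\Delta_iW|\le Cb_n^{-1/2}(b_n\sqrt h\log n+1)\to0 .$$

{\it Other martingales.} Let $N$ be a bounded martingale orthogonal to $W$, and let
$Z_t=\sum_iE_t\zeta_i$. By It\^o's formula on each sampling interval, the continuous part
of $Z$ is an integral with respect to $W$. Hence $[Z,N]=\sum\Delta Z\Delta N$. Moreover
$|\Delta Z|\le2/\sqrt{b_n}$ and $E[Z,Z]_1\le C$. For each $u>0$,
$$E\sum_i|E_{(i-1)h}\zeta_i\Delta_iN|\le\frac2{\sqrt{b_n}}E\sum|\Delta N|1_{\{|\Delta N|>u\}}
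+C\Big(E\sum(\Delta N)^21_{\{|\Delta N|\le u\}}\Big)^{1/2}.$$
This tends to $0$ when $n\to\infty$ and then $u\to0$.

Thus (\ref{lin}) converges stably to $\sqrt{V_1}$ times an independent standard Gaussian
variable. It remains to treat the standard error. The sum $\sum f^2(\Delta_iY)$ differs
from its compensator by $O_P(\sqrt{b_n})$, so it equals $b_n(V_1+o_P(1))$. Its square root
differs from $(\sum_{ih\le T}f^2(\Delta_iX))^{1/2}$ by at most $C\sqrt D=O_P(1)$. Finally,
only $O(\log n)$ intervals lie beyond $T$.
\end{proof}

We now show that the accidental part of the variance is unavoidable. Let $F^0$ be carried
by the unit disc. On the $q$-th axis let it have a density $k_q(u)$ which is a positive
multiple of $|u|^{-1-\alpha_q}$. Off the axes let it have a density $k$ which is
continuous and positive on $\R^2\setminus\{0\}$ and homogeneous of degree $-2-r$. In
(\ref{cltwin}) take $x=y=\ep\to0$ and a nonzero $\varphi$ with compact support. Put
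$$\bar k=k+h\,k_1\otimes k_2,\qquad v_n=\int f^2\bar k\,dz\asymp b_n=\ep^{-r}+h\ep^{-A}.$$
Let $P_\theta$ be the law of the L\'evy martingale with $c=\Id$ and L\'evy measure
$F^0+\theta f\bar k\,dz$, and let $\Lambda_\theta$ be its target. We take
$|\theta|\le\theta_n=\ep^{-r}/(C_0b_n)$, with $C_0$ so large that
$|\theta f\bar k|\le k/2$. These models satisfy {\bf A1}--{\bf A3} for a suitable $K$. If
$\varphi\ge0$, then $\Lambda_\theta\asymp\ep^{-r}$.

\begin{Theorem}[efficiency and the limit of consistency]\label{eff}
\mbox{}
\begin{enumerate}
\item[(a)] If $h\ep^{2r-A}\to0$, every sequence of estimators $\tilde\Lambda$ satisfies
$$\lim_{\Theta\to\infty}\liminf_{n\to\infty}\sup_{|\theta|\le\Theta/\sqrt{v_n}}
v_n^{-1}E_\theta(\tilde\Lambda-\Lambda_\theta)^2\ge1 .$$
If also $b_n/n^{\kappa/4}\to\infty$, then for $\tilde\Lambda=\hL$ the supremum tends to $1$
for each $\Theta$.
\item[(b)] If $\liminf h\ep^{2r-A}>0$, no estimator satisfies
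$\ep^r(\tilde\Lambda-\Lambda_\theta)\to0$ in probability, uniformly in
$|\theta|\le\theta_n$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Use (\ref{score}) with $\dot F=f\bar k\,dz$. By lemma \ref{info}(a), the gradient term has
norm at most $C\sqrt h\,\ep b_n=o(\sqrt{hb_n})$, because $\ep^2b_n\to0$. To the other terms
apply lemma \ref{info}(b), with $\psi_1=fk/(k+\theta f\bar k)$ and $\psi_2=f$. The Fisher
information is then at most $Cv_n$ for $|\theta|\le\theta_n$, and at most $(1+o(1))v_n$ for
$\theta=o(\theta_n)$. The target $\Lambda_\theta$ is affine in $\theta$, with slope
$\int gf\bar k\,dz=(1+o(1))v_n$.

(a) Here $v_n^{-1/2}=o(\theta_n)$. By proposition \ref{stat}(b), the lower limit is at
least $(1+\pi^2/\Theta^2)^{-1}$. For $\hL$ we have $R_1=0$ and $|R_3|\le C$, since $X$
coincides with its frozen version. By (\ref{R2}) and (\ref{Lp}),
$\|R_2\|_{L^2}\le C\ell=o(\sqrt{b_n})$. The proof of theorem \ref{clt}, and (\ref{var}) in
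particular, gives $E_\theta\cM^2=G+o(b_n)$ uniformly. Finally $G=v_n+o(b_n)$, because the
contribution of the co-jumps to the two margins changes the product term by
$O(h\ep^{-r}\ep^{\kappa-2})=o(b_n)$.

(b) Here $\theta_n^2v_n\le C$. Apply proposition \ref{stat}(a) to $0$ and to a small fixed
multiple of $\theta_n$. The two targets differ by at least $\ep^{-r}/C$.
\end{proof}

We turn to the co-jump index. The rates in the introduction are $\ep_n^{r/2}$, where
\begin{equation}\label{epn}
\ep_n=\left\{\begin{array}{ll}
\sqrt{h\log n}\ \vee\ h^{1/(A-r)} & \mbox{in the class defined by {\bf A1}--{\bf A4}},\\[2pt]
\sqrt{h\log n}\ \vee\ h^{3/(2(A-r+1))} & \mbox{in the class defined by {\bf A1}--{\bf A5}}.
\end{array}\right.
\end{equation}

\begin{Theorem}[adaptive estimation of the co-jump index]\label{upper}
For each of the two classes there is an estimator $\hat r_n$, depending only on the data,
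on $K$ and on $\kappa$, such that
$$\lim_{u\to\infty}\limsup_{n\to\infty}\ \sup P\big(|\hat r_n-r|>u\,\ep_n^{r/2}\big)=0 .$$
The supremum is over all $r,\alpha_1,\alpha_2$ and over all the processes of the class.
\end{Theorem}

\begin{proof}
Take $M=2$ and $\tau=\sqrt{2KB}\asymp\sqrt h$. Let ${\cal E}$ be the set of the powers of
$2$ in $[100\tau\sqrt{\log n},n^{-1/4}]$, and let $\ep_0=\max{\cal E}$. For
$\ep\in{\cal E}$ and a closed subset $S$ of $S_\ep=\{|z_1|\wedge|z_2|\ge\ep\}$, we use the
two windows $(1_S,S,\ep,\tau)$ and $(1_{2S},2S,2\ep,2\tau)$, labelled $1$ and $2$. Put
$$\hat r(S)=\log_2(\hL_1/\hL_2),\qquad Q(S)=Q_1+Q_2 .$$
Undefined statistics are set to $0$. All the bounds below are uniform over the class.

{\it Step 1: a fixed threshold.} For $S=S_\ep$ we claim that, for some random
$\Lambda^*\ge\ep^{-r}/C$,
\begin{equation}\label{hom}
\Lambda_1=\Lambda^*+O(\ep^{-r/2}),\qquad\Lambda_2=2^{-r}\Lambda^*+O(\ep^{-r/2}).
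\end{equation}
Let $\phi$ be the standard bivariate Gaussian density. Its mass outside
$|\tau z|\le\ep/2$ is at most $n^{-10}$, and it is invariant under changes of sign. Hence
$$\Lambda_1=\int_{|\tau z|\le\ep/2}U(\ep-\tau z_1,\ep-\tau z_2)\,\phi(z)\,dz+O(1).$$
The same formula holds for $\Lambda_2$ with the arguments of $U$ doubled. So (\ref{hom})
follows from {\bf A4}.

Note that $\ep^{-r}\ge n^{\kappa/4}$. Let $b\ge\ep^{-r}$ and $\lambda\ge1$ be such that
$\lambda\sqrt b\,\ep^r$ is below a small constant. Theorem \ref{bound} and (\ref{hom}) give
\begin{equation}\label{rfix}
P\big(|\hat r(S)-r|>C\lambda\sqrt b\,\ep^r,\ Q(S)\le b\big)\le C\lambda^{-1/2}.
\end{equation}
Since $e_{32}(\Delta_IX)\le Ce_{64}(\Delta_IY)+\omega_I^2$, lemma \ref{coinc}(a) gives
\begin{equation}\label{EQ}
EQ(S)\le C(\ep^{-r}+h\ep^{-A})\qquad\mbox{for each }S\subset S_\ep .
\end{equation}
As $A<4$, this is $O(\ep_0^{-r})$ for $\ep=\ep_0$. So the pilot estimator
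$\tilde r=\hat r(S_{\ep_0})$ has error $O_P(n^{-r/8})$.

{\it Step 2: the choice of the threshold in the first class.} Let $\hat\ep$ minimize
\begin{equation}\label{crit}
\ep^{3\tilde r/2}\big(Q(S_\ep)+\ep^{-\tilde r}\big)
\end{equation}
over ${\cal E}$, and let $\hat r_n=\hat r(S_{\hat\ep})$. Since $\ep_n=o(n^{-1/4})$, there
is $\ep^*\in{\cal E}\cap[\ep_n,C\ep_n]$, and $EQ(S_{\ep^*})\le C\ep_n^{-r}$ by (\ref{EQ}).
Fix $N\ge1$. Outside an event of probability $C/N+o(1)$ we have
$|\tilde r-r|\le1/\log n$ and $Q(S_{\ep^*})\le N\ep_n^{-r}$. Comparing the values of
(\ref{crit}) at $\hat\ep$ and at $\ep^*$, we then get
$$Q(S_{\hat\ep})+\hat\ep^{-r}\le b(\hat\ep),\qquad\mbox{where}\quad
b(\ep)=CN\ep_n^{r/2}\ep^{-3r/2}.$$
The inequality $\ep^{-r}\le b(\ep)$ forces $\ep\le C_N\ep_n$. For each $\ep\in{\cal E}$
satisfying it, apply (\ref{rfix}) with $b=b(\ep)$ and
$\lambda=\lambda_0(\ep_n/\ep)^{r/4}$, where $\lambda_0$ is a large constant. Then
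$\lambda\sqrt b\,\ep^r=\lambda_0\sqrt{CN}\,\ep_n^{r/2}$ for all these $\ep$. The bounds on
the probabilities form a geometric series, whose sum is at most $C_N\lambda_0^{-1/2}$. Let
$n$, $\lambda_0$ and $N$ tend to infinity in this order. This settles the first class.

{\it Step 3: the slope under} {\bf A5}. We locate $\beta$ by bisection, starting from
$[-K,K]$. Let $\beta'$ be the midpoint of the current interval. Compute $\hL_1$ for the set
$S_{\ep_0}\cap\{z_2/z_1\le\beta'\}$. Keep the left half if the result exceeds one half of
$\hL_1$ for $S_{\ep_0}$, and the right half otherwise. Stop when the length is at most
$n^{-1/5}$, and let $\hat\beta$ be the midpoint.

Suppose that $|\beta'-\beta|>n^{-1/5}$. The points of the line $z_2=\beta z_1$ with
$|z|>\ep_0/2$ are at distance at least $n^{-9/20}/C\gg\tau\sqrt{\log n}$ from the boundary
of $\{z_2/z_1\le\beta'\}$. The axes contribute $o(1)$ by (\ref{far}). So, up to $o(1)$, the
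target equals that of $S_{\ep_0}$ if $\beta'>\beta$, and equals $0$ if $\beta'<\beta$. Use
(\ref{EQ}) and theorem \ref{bound} with $b=\ep_0^{-5r/4}$ and $\lambda=\ep_0^{-r/4}$. They
show that the decision at such a $\beta'$ is wrong with probability at most
$C\ep_0^{r/8}$.

As long as no such error occurs, the current interval stays within distance $n^{-1/5}$ of
$\beta$. At each of the $O(\log n)$ stages only a bounded number of nonrandom intervals
have this property. By a union bound, $|\hat\beta-\beta|\le2n^{-1/5}$ with probability
tending to one. On this event $\hat\beta$ belongs to a nonrandom set of bounded
cardinality.

{\it Step 4: counting in a tube.} Restrict ${\cal E}$ to $\ep\le n^{-3/10}$, which is
possible because now $\ep_n=o(n^{-3/10})$. Keep $\tilde r$, and define $\hat r_n$ as in
step 2, with $S_\ep$ replaced by
$$S=S_\ep\cap\{|z_2-\beta'z_1|\le\tau\},\qquad\beta'=\hat\beta .$$
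By step 3 it suffices to treat a nonrandom $\beta'$ with $|\beta'-\beta|\le2n^{-1/5}$.
Lemma \ref{coinc}(b) replaces (\ref{EQ}) by
$EQ(S)\le C(\ep^{-r}+h^{3/2}\ep^{-A-1})$, which is $O(\ep_n^{-r})$ at $\ep^*$. So step 2
applies as soon as (\ref{hom}) is checked for $S$.

The set $S$ is the union of two opposite convex sets, and the Gaussian smoothing of the
indicator of a convex set is log-concave. Hence the even function $u\mapsto g(u,\beta u)$
has total variation at most $4$. By (\ref{far}), $g=O(n^{-10})$ on the axes and on
$|z_1|\le\ep/2$. Thus
$$\Lambda_1=-\int_{\ep/2}^\infty g(u,\beta u)\,d\bar U(u)+O(1),$$
where $\bar U(u)=U(\beta_0u,\beta_0u)$ and $\beta_0=1\wedge|\beta|$. By {\bf A4} and the
boundedness of the jumps, $\bar U(u)=H(\beta_0,\beta_0)u^{-r}+O(u^{-r/2})$. The second
window has smoothed function $g(\cdot/2)$. Integration by parts now gives (\ref{hom}),
with
$$\Lambda^*=rH(\beta_0,\beta_0)\int_{\ep/2}^\infty g(u,\beta u)\,u^{-1-r}du .$$
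For $u\in[4K\ep,5K\ep]$ the disc of radius $\tau/(2K)$ around $(u,\beta'u)$ lies in $S$,
and $|\beta-\beta'|u\le C\tau$. So $g(u,\beta u)\ge1/C$ for these $u$, and
$\Lambda^*\ge\ep^{-r}/C$.
\end{proof}

These rates cannot be improved, even when the Brownian part and the laws of the jumps on
the axes are known.

\begin{Theorem}[minimax lower bound]\label{lower}
Let $\kappa<r\le\alpha_q\le2-\kappa$, and let $K$ be large enough in terms of $\kappa$. For
each of the two classes there is $u>0$ such that, for all large $n$, the following holds.
The class contains two L\'evy processes which differ only in their co-jumps and have
co-jump indices $r$ and $r-2u\ep_n^{r/2}$. Under one of the two, any estimator of the
index has an error of at least $u\ep_n^{r/2}$ with probability at least $1/4$.
\end{Theorem}

\begin{proof}
Let $\rho=\eta_0\sqrt{h\log n}$, with $\eta_0>0$ small. Take $\ep=\rho$ if $A\le2+r$, and
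$\ep=\ep_n$ otherwise. Then $\rho\le\ep\asymp\ep_n$, and in all cases
$\ep\le n^{-1/(4-r)}$.

Let $c=\Id$, and let $\nu_q$ have density $x^{-1-\alpha_q}$ on $]0,1]$. Let $\pi_0$ be the
image of the measure $x^{-1-r}dx$ on $]0,1]$ under $x\mapsto(x,xV)$. Here $V$ is uniform on
$[1,2]$ in the first class, and $V=1$ in the second. Off the axes take the L\'evy measure
$$\pi_\theta=(z_1/\ep)^\theta\,\pi_0,\qquad 0\le\theta\le\ep^{r/2}.$$
Since $1\le\ep^{-\theta}\le2$, the resulting L\'evy martingale belongs to the class, with
co-jump index $r-\theta$ and a bounded remainder in {\bf A4}. By proposition
\ref{stat}(a) it suffices to prove that, uniformly in $\theta$,
\begin{equation}\label{fisher}
n\|\dot p\|^2\le C\ep^{-r}.
\end{equation}
We use (\ref{score}) with $\dot F=\log(z_1/\ep)\,\pi_\theta$ and split the integral into
three parts.

{\it Jumps below $\rho$, and the gradient terms.} On $z_1\le\rho$ we have
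$|z|^2\le5\rho^2$. By lemma \ref{info}(a), this part of (\ref{score}) has norm at most
$Cn^{5\eta_0^2/2}\rho^{2-r}\log n$. The gradient term on $z_1>\rho$ has norm at most
$C\sqrt h\,\rho^{-(r-1)_+}\log^2n$. Their contribution to (\ref{fisher}) is at most
$$Cn^{(r-1)_++5\eta_0^2}\log^4n .$$
Now $\ep^{-r}\ge n^{r/(4-r)}$, and $r/(4-r)>(r-1)_+$ because $(r-2)^2>0$. So this
contribution is $o(\ep^{-r})$ if $\eta_0$ is small.

{\it Jumps above $\ep$.} By lemma \ref{info}(b) with $\psi_2=0$, the terms $p_z-p$ with
$z_1>\ep$ contribute at most
$\int_{z_1>\ep}\log^2(z_1/\ep)\,d\pi_\theta\le C\ep^{-r}$.

{\it Jumps between $\rho$ and $\ep$.} This part is present only if $A>2+r$, and then
$A>2r$. Let $\pi'$ be the positive measure
$\log(\ep/z_1)1_{\{\rho<z_1\le\ep\}}\pi_\theta$. Centering does not increase the norm, so
it suffices to bound $n\|h\int p_z\,d\pi'\|^2$. In the first class put $d(z_1)=z_1$. In the
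second put $d(z_1)=\sqrt h$, and convolve $\pi'$ with the uniform law on
$\{0\}\times[-\sqrt h,\sqrt h]$. By the last inequality in lemma \ref{info}(a), this costs
at most a factor $e^{1/2}$ in the norm. In both classes we now have a measure with density
at most
$$C\log(\ep/z_1)\,z_1^{-1-r}/d(z_1).$$
It is carried by vertical segments of length at most $2d(z_1)$, on which
$z_1/2\le z_2\le2z_1$. There $\nu$ has density at least $z_1^{-2-A}/C$. Write the measure
as $h\psi_2\,d\nu$ and apply lemma \ref{info}(b) with $\psi_1=0$. The contribution is at
most
$$\frac Ch\int_0^\ep\log^2(\ep/x)\,\frac{x^{A-2r}}{d(x)}\,dx .$$
This is $Ch^{-1}\ep^{A-2r}$ in the first class and $Ch^{-3/2}\ep^{A+1-2r}$ in the second.
By (\ref{epn}) it equals $C\ep^{-r}$ in both, and (\ref{fisher}) follows.
\end{proof}

\begin{Remark}
The results have a simple form in terms of a L\'evy copula $\mathcal C$. Let the jumps be
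positive with stable margins, and let $u,v$ be the marginal tails at the thresholds $x,y$.
The variance in theorem \ref{clt} then has the order of $\mathcal C(u,v)+uv/n$. Thresholding
has a bias of order $uv/n$, and the corrected count pays only its square root. If
$\alpha_1=\alpha_2=\alpha$ and $\mathcal C(u,u)\asymp u^\vartheta$ as $u\to\infty$, then
$r=\vartheta\alpha$. For $\alpha(2-\vartheta)>2$ the unrestricted minimax rate becomes
$n^{-\vartheta/(4-2\vartheta)}$, which depends on the copula alone.
\end{Remark}

\section{Appendix}

\begin{Proposition}\label{poisson}
Let ${\cal P}$ be a Poisson point process with $\sigma$-finite intensity $\lambda$.
\begin{enumerate}
\item[(a)] {\rm(Mecke formula, \cite{LP}, chapter 4.)} For measurable $\Phi\ge0$, the sum
of $\Phi(z_1,\dots,z_k,{\cal P})$ over the ordered $k$-tuples of distinct points of
${\cal P}$ has mean
$\int E\Phi(z_1,\dots,z_k,{\cal P}\cup\{z_1,\dots,z_k\})\,d\lambda^{\otimes k}$.
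\item[(b)] {\rm(Bennett's inequality.)} A compensated Poisson sum $Z$ with variance $v$ and
terms bounded by $a$ satisfies $P(|Z|>x)\le2\big(ev/(ax)\big)^{x/a}$.
\end{enumerate}
\end{Proposition}

\begin{Theorem}[a special case of theorem IX.7.28 in \cite{JS}]\label{stable}
For each $n$ let $\zeta_i$, $i\le n$, be martingale differences for $(\cF_{ih})$, bounded
by constants which tend to $0$. Suppose that for each $t$
$$\sum_{ih\le t}E_{(i-1)h}\zeta_i^2\riP V_t,\qquad
\sum_{ih\le t}E_{(i-1)h}\zeta_i\Delta_iN\riP0,$$
where $V$ is continuous, and $N$ is any coordinate of $W$ or any bounded martingale
orthogonal to $W$. Then $\sum_i\zeta_i$ converges stably in law to $\sqrt{V_1}\,Z$, with
$Z$ standard Gaussian and independent of $\cF$.
\end{Theorem}

\begin{Proposition}\label{stat}
Consider positive densities which are continuously differentiable in a real parameter
$\theta$, with Fisher information at most $I$ on the interval considered.
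\begin{enumerate}
\item[(a)] The total variation distance between $P_0$ and $P_a$ is at most
$a\sqrt I/2$. If $a\sqrt I\le1$, any estimator of a functional $\Lambda_\theta$ has error
at least $|\Lambda_a-\Lambda_0|/2$ with probability at least $1/4$, under $P_0$ or under
$P_a$.
\item[(b)] {\rm(van Trees inequality, \cite{GL}.)} If $\Lambda_\theta$ is affine with slope
$\Lambda'$, any estimator satisfies
$\sup_{|\theta|\le a}E_\theta(\tilde\Lambda-\Lambda_\theta)^2\ge(\Lambda')^2/(I+\pi^2/a^2)$.
\end{enumerate}
\end{Proposition}

Part (a) follows by integrating $\partial_\theta\sqrt{p_\theta}$, whose $L^2$ norm is at
most $\sqrt I/2$, and by bounding the total variation by the Hellinger distance.

\end{document}
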